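\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\numberwithin{axiom}{section}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Primal and Dual Independence with Several Goods:\\ A Classification of Multivariate Gini Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper classifies the inequality orderings of distributions of \(d\) goods that satisfy both primal and dual mixture independence. The domain consists of finite societies with positive shares. The ordering is complete, transitive and continuous, and it favors the pooling of two groups, strictly in generic cases. Independence is required only for mixtures that change one good, or the population shares, and reverse no conditional rank. These orderings are exactly those represented by linear combinations of \((3^d-1)/2\) volumes attached to the Lorenz zonoid, with coefficients subject to explicit conditions. For \(d=1\) only the Gini ordering remains. For every \(d\), three alternative further axioms single out a family of correlation-averse Gini indices, the weighted volume-Gini indices of Koshevoy and Mosler, and the volume of the zonoid itself.
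\end{abstract}

\tableofcontents

\section{Introduction and the main theorem}

This paper asks what replaces the Gini coefficient when people are unequal in several respects at once. For a single good, the coefficient has a decision-theoretic justification. Aaberge~\cite{aaberge} proposed that it gives the only continuous, monotone and nontrivial ordering of Lorenz curves that satisfies independence both for averages of the curves and for averages of their inverses. Wei~\cite{wei} gave a proof after finding counterexamples to the intermediate representation theorems. The first independence axiom alone leaves an infinite-dimensional family of rank-dependent indices \cite{weymark,yaari}. The second reduces it to a single ordering. We show that the same two principles determine a finite-dimensional family for any number of goods, and we find that family.

Two approaches to several goods should be distinguished. The first is geometric. Koshevoy and Mosler replaced the Lorenz curve by the Lorenz zonoid \cite{km96} and defined a volume-Gini index from the volumes of the zonoid and its coordinate projections \cite{km97}. Zonoid volumes have since been used to measure heterogeneity and inequality \cite{fst,feng}, and enlargements of the zonoid by cones describe majorization at restricted prices \cite{koshevoy,mosler}. In this work an index is defined and its properties are then verified. We know of no earlier derivation of these indices from axioms on an ordering.

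The second approach starts from a social evaluation. Gajdos and Weymark~\cite{gw} characterize multidimensional generalized Gini orderings under a separability assumption. Their orderings contain free rank weights and depend only on the marginal distributions. Decancq and Lugo~\cite{dl} obtain sensitivity to correlation by first aggregating the goods of each person. Galichon and Henry~\cite{gh} extend comonotonic independence by optimal transport from a chosen reference distribution. Fan, Henry, Pass and Rivero~\cite{fan} construct a Gini index with that property, and note that their result is not a characterization. The axioms below assume neither separability, nor an order of aggregation, nor a reference distribution. Their force comes from treating the population as one more quantity that can be mixed.

The rest of this section states the results. Section~2 studies the volumes that occur in them and explains why a weighted volume fails. Sections~3 and~4 contain the proof.

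\subsection{Domain, axioms, and the main theorem}

Fix \(d\ge1\) and put \([d]=\{1,\dots,d\}\). The coordinate vectors of \(\mathbb R^{d+1}\) are \(e_0,\dots,e_d\), and \(\one\) denotes a vector of ones.

\begin{definition}[Societies and Lorenz zonoids]
A \emph{society} is a matrix \(X\) with positive entries, finitely many rows \(x_1,\dots,x_n\), and columns \(X_0,\dots,X_d\) that each sum to one. Row \(i\) lists the share of group \(i\) in the population (column \(0\)) and in each good. The Lorenz zonoid and its support function are
\[
Z(X):=\Bigl\{\sum_i\theta_ix_i:\theta\in[0,1]^n\Bigr\},\qquad
h_X(u):=\sum_i(u\cdot x_i)_+ .
\]
Let \(\mathcal Z\) be the set of these zonoids, with the Hausdorff metric. The equal society \(E\) has the single row \(\one\).
\end{definition}

We consider a relation \(\succsim\) on \(\mathcal Z\), read as ``at least as equal as'', and write \(X\succsim Y\) for \(Z(X)\succsim Z(Y)\). Thus permuting rows, or splitting a row into proportional parts, changes nothing. A function \(f\) \emph{represents} the relation if \(X\succsim Y\iff f(X)\le f(Y)\).

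\begin{definition}[Ranks and admissible mixtures]\label{def:pair}
For \(S\subset[d]\) and a set \(I\) of \(|S|+1\) rows, the \emph{rank minor} \(\Delta_{I,S}(X)\) is the determinant with rows \(I\) and columns \(\{0\}\cup S\). A positive matrix is \emph{generic} if it has at least \(d+1\) rows and no rank minor vanishes. For \(0\le j\le d\), two societies \(X,X'\) form a \emph{\(j\)-pair} if they differ at most in column \(j\) and
\begin{equation}\label{eq:pair}
\Delta_{I,S}(X)\,\Delta_{I,S}(X')\ge0\qquad\text{for all }I,S.
\end{equation}
The line segment between them is a \emph{\(j\)-segment}.
\end{definition}

For \(S=\{k\}\), the sign of the minor records which of two groups has more of good \(k\) per head. For larger \(S\ni k\), it makes the same comparison between two coalitions drawn from \(I\) that are matched in size and in the other goods of \(S\). Condition~\eqref{eq:pair} says that no such conditional rank is reversed. Minors are affine along a \(j\)-segment, so any two of its points again form a \(j\)-pair.

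\begin{axiom}[Complete preorder]\label{ax:order}
The relation \(\succsim\) is complete and transitive.
\end{axiom}

\begin{axiom}[Continuity]\label{ax:cont}
Its graph is closed in \(\mathcal Z\times\mathcal Z\).
\end{axiom}

\begin{axiom}[Pooling]\label{ax:pool}
If \(X'\) is obtained from \(X\) by replacing two rows by their sum, then \(X'\succsim X\). The preference is strict if the two rows are not proportional and \(X'\) is generic.
\end{axiom}

\begin{axiom}[Primal mixture independence]\label{ax:primal}
For \(j\in[d]\), \(t\in(0,1)\), and \(j\)-pairs \((X,X')\) and \((Y,Y')\) with \(X'\sim Y'\),
\[
X\succsim Y\quad\Longleftrightarrow\quad tX+(1-t)X'\succsim tY+(1-t)Y'.
\]
\end{axiom}

\begin{axiom}[Dual mixture independence]\label{ax:dual}
The same condition holds for \(j=0\).
\end{axiom}

We allow two indifferent partners \(X',Y'\) because \(X\) and \(Y\) need not have a common one. Conditions of this form are familiar from multilinear utility theory \cite{fr}. No axiom compares a mixture in one column with a mixture in another.

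\begin{definition}[Orthant volumes]
For \(\sigma\in\{-1,0,1\}^d\), let \(H_\sigma(X):=\vol B_\sigma(X)\), where
\[
B_\sigma(X):=\{z\in[0,1]^{d+1}:\text{some }z'\in Z(X)\text{ has }z'_0=z_0\text{ and }\sigma_k(z'_k-z_k)\ge0\ \ \forall k\in[d]\}.
\]
For nonempty \(S\subset[d]\), let \(V_S(X):=\sum_I|\Delta_{I,S}(X)|\).
\end{definition}

If \(\one_S\) is the indicator vector of \(S\), then \(H_{\one_S}\) is the probability that, for a uniformly drawn \(z\), some coalition of size \(z_0\) owns at least the share \(z_k\) of every good \(k\in S\). The number \(V_S\) is the volume of the projection of \(Z(X)\) to the coordinates \(\{0\}\cup S\) \cite{km97}. In particular \(V_{\{k\}}\) is the Gini coefficient of good \(k\). For sign vectors, write \(\tau\preceq\sigma\) if \(\tau_k\in\{0,\sigma_k\}\) for all \(k\).

\begin{theorem}[Classification under primal and dual independence]\label{thm:main}
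A relation on \(\mathcal Z\) satisfies Axioms~\ref{ax:order}--\ref{ax:dual} if and only if it is represented by
\[
f_c=\sum_{\sigma\ne0}c_\sigma H_\sigma,\qquad c_{-\sigma}=c_\sigma,
\]
where the real coefficients satisfy the following conditions.
\begin{itemize}
\item[(a)] \(\sum_{\tau\preceq\sigma\preceq\omega}c_\sigma\ge0\) whenever \(0\ne\tau\preceq\omega\) and \(\omega\in\{-1,1\}^d\).
\item[(b)] Every good lies in the support of some \(\sigma\) with \(c_\sigma\ne0\).
\end{itemize}
The \((3^d-1)/2\) coefficients are unique up to a common positive factor.
\end{theorem}

For \(d=1\), any two Lorenz polygons can be written as a \(1\)-pair and as a \(0\)-pair. The two mixtures are then the vertical and horizontal averages of \cite{aaberge,wei}, and \(H_1=(1+V_{\{1\}})/2\). We recover the Gini ordering, although from a strict pooling axiom where \cite{wei} uses weak dominance and nontriviality. For \(d=2\), the indices are, up to an additive constant,
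\[
a_1V_{\{1\}}+a_2V_{\{2\}}+2bH_{(1,1)}+2b'H_{(1,-1)},
\]
and condition (a) reads \(b,b'\ge0\) and \(a_1,a_2\ge-\min\{b,b'\}\).

Three further properties select subfamilies. Call \(\succsim\) \emph{correlation averse} if \(X\succsim X'\) whenever \(X'\) replaces two rows \(v,v'\) of \(X\) with \(v_0=v'_0\) by their coordinatewise minimum and maximum; compare \cite{tsui}. Call it \emph{reflection invariant} if replacing a column \(X_k\), \(k\in[d]\), by \(2X_0-X_k\) gives an indifferent society whenever the new column is positive. Call it \emph{strongly independent} if Axioms~\ref{ax:primal} and~\ref{ax:dual} still hold when \eqref{eq:pair} is required only for \(S=[d]\).

\begin{theorem}[Three multivariate Gini families]\label{thm:families}
Let \(\succsim\) satisfy Axioms~\ref{ax:order}--\ref{ax:dual}.
\begin{itemize}
\item[(i)] It is correlation averse if and only if it is represented by \(\sum_{S\ne\emptyset}a_SH_{\one_S}\) with all \(a_S\ge0\).
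\item[(ii)] It is reflection invariant if and only if it is represented by \(\sum_{S\ne\emptyset}a_SV_S\) with all \(a_S\ge0\).
\item[(iii)] It is strongly independent if and only if it is represented by \(V_{[d]}=\vol Z\).
\end{itemize}
The index in (iii) satisfies the five axioms. So does each index in (i) or (ii) for which the sets with \(a_S>0\) cover \([d]\).
\end{theorem}

Equal weights in (ii) give the volume-Gini ordering of \cite{km97}. Proposition~\ref{prop:extend} extends the representation from finite societies to general distributions.

\section{Orthant volumes and a weighted-volume obstruction}

Let \(\mathcal F\) be the vector space of continuous functions on \(\mathcal Z\) that are affine on every \(j\)-segment, for every \(0\le j\le d\). A function \(f\) on \(\mathcal Z\) is extended to positive matrices with arbitrary column sums \(s_0,\dots,s_d\) by normalizing the columns and multiplying the value by \(s_0\cdots s_d\). The extension of \(H_\sigma\) is the volume of \(B_\sigma(X)\) formed in the box \(\prod_j[0,s_j]\).

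The \emph{sign} of \(u\in\mathbb R^{d+1}\) means the vector of signs of \(u_1,\dots,u_d\). Let \(\Omega_\sigma\) consist of \(\pm e_0,\dots,\pm e_d\) and the unit vectors whose sign is \(\preceq\sigma\). By separation,
\begin{equation}\label{eq:wulff}
B_\sigma(X)=\{z:u\cdot z\le h_X(u)\text{ for all }u\in\Omega_\sigma\}.
\end{equation}
This polytope has nonempty interior, since \(B_\sigma(E)\) does.

\subsection{Mixtures average the chords}

\begin{lemma}[Affinity of chord lengths]\label{lem:chords}
Along a \(j\)-segment, the intersection of \(Z(X)\), or of \(B_\sigma(X)\), with any fixed line parallel to \(e_j\) has affine length. Moreover \(H_\sigma=H_{-\sigma}\in\mathcal F\).
\end{lemma}

\begin{proof}
Let \(y,y'\) be column \(j\) at the two ends, and fix \(z_k\in[0,1]\) for \(k\ne j\). The conditions on the other columns define a polytope \(\Theta\subset[0,1]^n\) of coalitions, which does not change along the segment. If \(j\ne0\), one of them is \(\theta\cdot X_0=z_0\). If \(\Theta\) is empty, so is the chord. Otherwise each endpoint of the chord is \(0\), \(1\), or the minimum or maximum of \(\theta\cdot X_j\) over \(\Theta\).

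Let \(\lambda\) be the direction of an edge of \(\Theta\), and put \(I=\supp\lambda\). The columns whose constraints are tight on the edge have rank \(|I|-1\) on the rows \(I\). Choose a basis among them, including column \(0\) if \(j\ne0\). Then \(y\mapsto\lambda\cdot y\) is a nonzero multiple of the determinant of this basis and \(y\) on the rows \(I\). This is a rank minor, so \((\lambda\cdot y)(\lambda\cdot y')\ge0\).

Consequently, at a vertex maximizing \(\theta\cdot(y+y')\), no edge increases \(\theta\cdot y\) or \(\theta\cdot y'\). That vertex maximizes both, and the maximum is affine along the segment. The same holds for the minimum. Integration of the chords gives affinity of \(H_\sigma\). Continuity follows from \eqref{eq:wulff} and Lemma~\ref{lem:aleks}, and \(H_\sigma=H_{-\sigma}\) follows from \(Z(X)=\one-Z(X)\).
\end{proof}

\subsection{The effect of a small additional group}

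Write \(\sqcup\) for stacking rows. For \(f\in\mathcal F\) and a positive row \(v\), put
\[
D_X(v):=\frac{d}{dt}\Big|_{t=0+}f(X\sqcup tv).
\]
Its existence for every \(f\in\mathcal F\) will follow from Lemma~\ref{lem:kernel}. Here we compute it for \(f=f_c\), with \(c_{-\sigma}=c_\sigma\) but without assuming (a) or (b).

Set \(\ell_1(t)=t\), \(\ell_{-1}(t)=1-t\), and \(\ell_0(t)=1\). For a nonzero sign vector \(\tau\) with support \(T\), define the \emph{weight}
\[
w_\tau(z):=\sum_{\sigma\succeq\tau}c_\sigma\prod_{k\in[d]\setminus T}\ell_{\sigma_k}(z_k).
\]
It is affine in each variable, and its values at the vertices of the cube are the sums in (a). Hence (a) says that all weights are nonnegative on the cube. If \(\tau\) is maximal with \(c_\tau\ne0\), then \(w_\tau=c_\tau\). Hence the weights determine \(c\). We also have
\begin{equation}\label{eq:weights}
w_{-\tau}(z)=w_\tau(\one-z),\qquad
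\frac{\partial w_\rho}{\partial z_l}=w_{\rho^{l+}}-w_{\rho^{l-}}\quad(\rho\ne0,\ \rho_l=0),
\end{equation}
where \(\rho^{l\pm}\) is \(\rho\) with its \(l\)th entry replaced by \(\pm1\).

Let \(X\) be a generic society. A unit vector \(u\) of sign \(\tau\ne0\) is orthogonal to at most \(|T|\) rows. Call it a \emph{normal} of \(X\) if it is orthogonal to exactly \(|T|\). In that case the face \(F_u\) of \(Z(X)\) in direction \(u\) is a translate of the parallelotope generated by these rows. It projects injectively to the coordinates \(\{0\}\cup T\). Let \(m_u>0\) be the \(|T|\)-dimensional volume of the projection.

\begin{lemma}[First variation]\label{lem:variation}
Let \(f=f_c\) and let \(X\) be a generic society. Then
\begin{equation}\label{eq:variation}
D_X(v)=\sum_u\mu_X(u)\,(u\cdot v)_+,
\end{equation}
where \(u\) runs over \(\pm e_0,\dots,\pm e_d\) and the normals of \(X\). For a normal of sign \(\tau\),
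\[
\mu_X(u)=\mu_X(-u)=m_u\cdot(\text{mean of }w_\tau\text{ over }F_u).
\]
If \(f_c\) is constant, then \(c=0\).
\end{lemma}

\begin{proof}
Adding the row \(tv\) adds \(t(u\cdot v)_+\) to \(h_X(u)\). By \eqref{eq:wulff} and Lemma~\ref{lem:aleks}, formula \eqref{eq:variation} holds with \(\mu_X(u)\) equal to the sum over \(\sigma\) of \(c_\sigma\) times the area of the facet of \(B_\sigma(X)\) with outer normal \(u\).

Let \(u\ne\pm e_j\) have sign \(\tau\). There is no such facet unless \(\tau\preceq\sigma\). In that case a point \(z\in B_\sigma(X)\), with witness \(z'\in Z(X)\), satisfies \(u\cdot z\le u\cdot z'\le h_X(u)\). Equality holds exactly when \(z'\in F_u\) and \(z_k=z'_k\) for \(k\in T\). Each remaining coordinate \(z_k\) ranges over an interval of length \(\ell_{\sigma_k}(z'_k)\). Fubini's theorem gives the stated value if \(u\) is a normal, and zero otherwise. Evenness follows from \(F_{-u}=\one-F_u\) and \eqref{eq:weights}.

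On positive vectors, \eqref{eq:variation} therefore reads
\begin{equation}\label{eq:kinks}
D_X(v)=\text{linear function}+\sum_{\text{normals }\pm u}\mu_X(u)\,|u\cdot v|,
\end{equation}
with one term for each pair \(\pm u\). The hyperplanes \(u^\perp\) are distinct, and each meets the open orthant. Thus \(D_X\) determines the coefficients in this sum. If \(f_c\) is constant, then \(D_X\) is linear. Lemma~\ref{lem:locate}, applied to \(\pm w_\tau\), shows that all weights vanish, so \(c=0\).
\end{proof}

\subsection{Why a weighted volume fails}

Fix a column \(j\) and order societies by \(W_j(X):=\int_{Z(X)}z_j^2\,dz\). Pooling nonproportional rows strictly shrinks the zonoid, so Axioms~\ref{ax:order}--\ref{ax:pool} hold. For \(l\ne j\), the integrand is constant on chords parallel to \(e_l\). By Lemma~\ref{lem:chords}, \(W_j\) is affine on \(l\)-segments, and independence holds in every column other than \(j\).

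For a square society, however, a change of variables gives
\[
W_j(X)=\tfrac1{12}|\det X|\,\bigl(3+\|X_j\|_2^2\bigr),
\]
which is not affine on all \(j\)-segments. One might hope that an increasing transformation of \(W_j\) is. Proposition~\ref{prop:common} rules this out. Hence none of the \(d+1\) independence conditions can be omitted.

This example indicates the first half of the proof. Each column supplies its own affine scale, and we must show that the scales coincide. The idea of comparing them by a second variation in two directions comes from \cite[Section~2]{wei}. With several goods, that comparison is available only while the ranks stay fixed, so it must be carried across changes of rank. The second half computes the dimension of \(\mathcal F\), by studying how a piecewise polynomial can bend when a rank changes.

\section{Proof of the main theorem: affine scales and their coincidence}

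Throughout this section, \(\succsim\) satisfies Axioms~\ref{ax:order}--\ref{ax:dual}. A closed complete preorder on a separable metric space has a continuous representative \cite{debreu}; fix one, \(U\). Since \(\mathcal Z\) is connected, the range of \(U\) is an interval. By pooling, it is nondegenerate and has minimum \(U(E)\). Let \(O\) be its interior.

\subsection{Test societies and one scale for each column}

Put \(r=2d+4\) and fix a column \(j\). Given a generic society \(X\) with at least \(r\) rows and a small \(\varepsilon\in\mathbb R^r\), form \(X[\varepsilon]\) by replacing each row \(x_i\), \(i\le r\), by the \emph{twins} \(x_i/2\pm\varepsilon_ie_j\), labelled \(i^\pm\). Subtracting one twin from the other shows that a minor containing both \(i^+\) and \(i^-\) equals \(\varepsilon_i\) times a number independent of \(\varepsilon\).

\begin{lemma}[A test society at every level]\label{lem:test}
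For each \(\alpha\in O\) and each \(j\), there are such a society \(X\) and an \(\eta>0\) with the following properties. For \(\|\varepsilon\|_\infty\le4\eta\), the matrix \(X[\varepsilon]\) is positive and its rank minors containing no pair of twins are nonzero. Any two of the \(X[\varepsilon]\) with \(\varepsilon\in[0,4\eta]^r\) form a \(j\)-pair. Finally, \(U(X)<U(X[\eta\one])=\alpha\).
\end{lemma}

\begin{proof}
By splitting and perturbing, choose a generic \(Y\) with at least \(r\) rows and \(U(Y)>\alpha\). Let \(Y^t\) have columns \(Y_0+t(Y_k-Y_0)\). Its rank minors are \(t^{|S|}\Delta_{I,S}(Y)\), and \(Z(Y^0)=Z(E)\). Choose \(t_0\in(0,1)\) with \(U(Y^{t_0})<\alpha\).

For small \(\eta\), the first property holds for all \(Y^t\) with \(t_0\le t\le1\), by compactness. The second follows from it and from the form of the remaining minors. Also \(U(Y^{t_0}[\eta\one])<\alpha<U(Y^1[\eta\one])\) for small \(\eta\). Choose \(X=Y^t\) by the intermediate value theorem. Pooling the twins one pair at a time gives the strict inequality.
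\end{proof}

\begin{lemma}[Affine scales]\label{lem:scales}
For each \(j\) there is a continuous strictly increasing \(\phi_j:O\to\mathbb R\) such that \(\phi_j\circ U\) is affine on every \(j\)-segment with values in \(O\). It is unique up to positive affine transformation.
\end{lemma}

\begin{proof}
Compare a \(j\)-pair \((X,X')\) with \((X',X')\) in the independence axiom. The difference \(U(tX+(1-t)X')-U(X')\) has the sign of \(U(X)-U(X')\). Applying this to subsegments shows that \(U\) is constant or strictly monotone on each \(j\)-segment.

The parameter of a nonconstant segment is thus a coordinate on the interior of its range of values. These open intervals cover \(O\), by Lemma~\ref{lem:test} applied to the segment from \(X[0]\) to \(X[4\eta\one]\). If two segments have respectively indifferent endpoints, independence makes them indifferent at every parameter value. Applied to subsegments, this shows that any two coordinates are affinely related on their overlap. Since \(O\) is an interval, they glue to one coordinate, with the stated uniqueness.
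\end{proof}

We shall use the following consequence. Let \(C\) be a relatively open convex set of societies, any two of which form a \(j\)-pair. If \(U\) takes an extreme value of its range at a point of \(C\), it is constant on every segment through that point, and hence on \(C\). So if one value of \(U\) on \(C\) lies in \(O\), all do, and \(\phi_j\circ U\) is affine on \(C\).

\subsection{A second-difference test}

\begin{lemma}[A nonaffine change of scale fixes the gradient direction]\label{lem:second}
Let \(G(p,y)\) be continuous on a product of relatively open convex sets, and affine in \(y\) with linear part \(b(p)\). Let \(\psi\) be continuous and strictly increasing, with \(\psi\circ G\) affine in \(p\). Suppose that \(b(p^*)\ne0\) and that \(\psi\) is affine on no neighborhood of \(\gamma=G(p^*,y^*)\). Then \(b(p)\) is a nonzero multiple of \(b(p^*)\) for all \(p\) near \(p^*\).
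\end{lemma}

\begin{proof}
Take \(p_\pm=p^*\pm q\), with \(q\) so small that \(b(p_\pm)\ne0\). Then
\[
\psi(G(p_+,y))+\psi(G(p_-,y))=2\psi(G(p^*,y)).
\]
If one of \(b(p_\pm)\) is a multiple of \(b(p^*)\), moving \(y\) along \(\ker b(p^*)\) shows that the other is too. If neither is, choose \(\xi_\pm\in\ker b(p_\pm)\) with \(b(p^*)\xi_\pm=1\). The mixed difference at \(y^*\) with steps \(s\xi_+\) and \(t\xi_-\) annihilates the left side. Hence
\[
\psi(\gamma+s+t)-\psi(\gamma+s)-\psi(\gamma+t)+\psi(\gamma)=0
\]
for all small \(s,t\). By continuity \(\psi\) is affine near \(\gamma\), a contradiction.
\end{proof}

\subsection{Comparison of the primal and dual scales}

\begin{proposition}[A common scale]\label{prop:common}
The functions \(\phi_0,\dots,\phi_d\) agree up to positive affine transformations. The ordering has a representative in \(\mathcal F\), unique up to positive affine transformation.
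\end{proposition}

\begin{proof}
Fix \(k\in[d]\), and put \(G=\phi_k\circ U\) and \(\psi=\phi_0\circ\phi_k^{-1}\). Suppose that \(\psi\) is affine on no neighborhood of some \(\gamma=\phi_k(\alpha)\). We show that an indifference surface at this level cannot bend, and that this contradicts pooling.

\step{(i) The unperturbed family.}
Take \(X\) and \(\eta\) from Lemma~\ref{lem:test} for column \(k\). On \((0,4\eta)^r\),
\begin{equation}\label{eq:beta}
G(X[\varepsilon])=\gamma+\sum_i\beta_i(\varepsilon_i-\eta).
\end{equation}
Each \(\beta_i\) is positive. Otherwise raising \(\varepsilon_i\) by \(\eta\) would not raise \(U\), and letting \(\varepsilon\to0\) would contradict strict pooling. Relabel so that \(\beta_1\le\beta_2\), and call the \(2d+3\) pairs of twins with \(i\ge2\) \emph{auxiliary}. Write column \(k\) of \(X[\varepsilon]\) as \(y[\varepsilon]=y[0]+\sum_i\varepsilon_i\xi_i\), where \(\xi_i\) has entries \(\pm1\) in the rows \(i^\pm\) and zero elsewhere.

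\step{(ii) A perturbation that separates the changes of rank.}
Perturb the columns other than \(k\) slightly, keeping their sums and keeping auxiliary twins equal in these columns. We can arrange that every rank minor that avoids column \(k\) and contains no auxiliary pair is nonzero. Let \(p^*\) be the new population column, and freeze the goods other than \(k\). A society is now described by its columns \(p\) and \(y\) in positions \(0\) and \(k\). Let \(\mathcal P\) be a small convex neighborhood of \(p^*\) among the population columns with equal auxiliary twins. Let \(\mathcal Y\) be the set of positive columns with sum one and \(y_{i^+}>y_{i^-}\) for \(2\le i\le r\).

On \(\mathcal P\times\mathcal Y\), a rank minor that avoids column \(k\) or contains an auxiliary pair is identically zero or nowhere zero. Every other rank minor has the form
\[
\Delta_{I,S}=\lambda(p)\cdot y,\qquad \supp\lambda(p)=I,\qquad\lambda(p)\cdot p=0.
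\]
Distinct minors of this kind have nonproportional vectors \(\lambda(p)\). Indeed, if \((I,S)\) and \((I,S')\) had proportional vectors and \(l\in S'\setminus S\), then \(\Delta_{I,(S\setminus\{k\})\cup\{l\}}\) would vanish. The hyperplanes \(\lambda(p^*)\cdot y=0\) divide \(\mathcal Y\) into convex cells.

For a small perturbation, the points \(y[\varepsilon]\) with \(\varepsilon\in[\eta/2,3\eta/2]^r\) lie in one cell, because the relevant minors were nonzero there before. On this cell, \(G(p^*,\cdot)\) agrees with an affine function \(A\). As the perturbation tends to zero, \(A(y[\varepsilon])\) tends to the right side of \eqref{eq:beta} on this cube, and hence for all \(\varepsilon\in\mathbb R^r\). We may therefore assume that \(A\) has positive slope along every \(\xi_i\), and that
\[
\Pi:=\{y\in\mathcal Y:A(y)=\gamma\}
\]
meets this cell.

\step{(iii) Crossing one hyperplane.}
Let \(y^*\in\Pi\) lie on exactly one hyperplane, with vector \(\lambda\) and support \(I\). Suppose that \(G(p^*,\cdot)=A\) on one adjacent cell. We prove the same for the other.

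For \(p\) near \(p^*\), the function \(G(p,\cdot)\) is affine on the two parts \(\pm\lambda(p)\cdot y\ge0\) of a small ball about \(y^*\). Its linear parts, as functionals on vectors with sum zero, satisfy
\[
b^+(p)-b^-(p)=\kappa(p)\lambda(p)
\]
for a scalar \(\kappa(p)\). Choose an auxiliary pair \(i^\pm\) disjoint from \(I\). Then \(b^+(p)\xi_i=b^-(p)\xi_i\), and this number is positive at \(p^*\). Each open half-ball at \(p^*\) therefore contains a point of value \(\gamma\). Near such a point no rank changes, so \(G\) is affine in \(y\) and \(\psi\circ G\) is affine in \(p\).

Lemma~\ref{lem:second} gives \(b^\pm(p)=\nu^\pm(p)b^\pm(p^*)\) with \(\nu^\pm(p)\ne0\). Evaluation at \(\xi_i\) gives \(\nu^+=\nu^-\), and so
\[
\kappa(p)\lambda(p)=\nu^+(p)\kappa(p^*)\lambda(p^*).
\]
Both sides vanish outside \(I\), so this is an identity of vectors. Its scalar product with \(p\) yields \(\kappa(p^*)\,\lambda(p^*)\cdot p=0\) for all \(p\in\mathcal P\) near \(p^*\). These \(p\) span the vectors with equal auxiliary twins. The vector \(\lambda(p^*)\) does not annihilate that space, because its support contains no auxiliary pair. Hence \(\kappa(p^*)=0\), as required.

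\step{(iv) The contradiction.}
Two of the hyperplanes involve at most \(2d+2\) rows. Some auxiliary \(\xi_i\) is thus parallel to both and transverse to \(\Pi\). It follows that no hyperplane contains \(\Pi\), and that any two meet \(\Pi\) together in codimension at least two. Points of \(\Pi\) off the hyperplanes can therefore be joined in \(\Pi\) by a path that crosses them one at a time. By (iii) and continuity, \(U=\alpha\) at \((p^*,y)\) for every \(y\in\Pi\).

The right side of \eqref{eq:beta} equals \(\gamma\) at
\[
\varepsilon^*=(-\eta,\ \eta+2\eta\beta_1/\beta_2,\ \eta,\dots,\eta).
\]
As the perturbation tends to zero, \(\Pi\) contains points \(y[\varepsilon]\) with \(\varepsilon\to\varepsilon^*\). Hence \(G(X[\varepsilon^*])=\gamma\). But exchanging the rows \(1^+\) and \(1^-\) changes the sign of \(\varepsilon^*_1\), and then \eqref{eq:beta} gives \(G(X[\varepsilon^*])=\gamma+2\eta\beta_1\). This contradiction shows that \(\psi\) is locally affine, hence affine.

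\step{(v) Extreme values.}
Let \(\phi\) be the common scale. After splitting rows, any two societies can be joined by changing one column at a time along straight lines. Cutting this path where minors change sign divides it into finitely many \(j\)-segments. So any endpoint of \(O\) attained by \(U\) is attained at an end of a nonconstant segment, and \(\phi\) has a finite limit there. Extend \(\phi\) by continuity. Then \(\phi\circ U\in\mathcal F\), and uniqueness follows from Lemma~\ref{lem:scales}.
\end{proof}

\section{Classification and orthant-volume representation}

\subsection{Reduction to \texorpdfstring{\(d+1\)}{d+1} groups}

A \emph{chamber} is a connected component of the set of generic positive matrices of a given size. A \emph{permutation monomial} of a square matrix is a product of entries that matches the rows bijectively with the columns. Let \(\mathcal G\) be the space of continuous functions on positive \((d+1)\times(d+1)\) matrices that are symmetric in the rows and, on each chamber, are linear combinations of permutation monomials.

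\begin{lemma}[Kernel representation]\label{lem:kernel}
There is a linear map \(f\mapsto g\) from \(\mathcal F\) to \(\mathcal G\) such that
\begin{equation}\label{eq:kernel}
f(X)=\sum_{i_0,\dots,i_d}g(x_{i_0},\dots,x_{i_d}).
\end{equation}
In particular, this map is injective.
\end{lemma}

\begin{proof}
Near a generic society, \(f\) is separately affine in the columns. Its homogeneous extension is therefore locally a multilinear form in the columns, and it is a single such form on each chamber. Positive scaling of rows preserves chambers. So for generic \(X\), the function \(P(t):=f(t_1x_1,\dots,t_nx_n)\) is a homogeneous polynomial of degree \(d+1\). By continuity this holds for every \(X\) and all \(t\ge0\), where zero rows are deleted and the empty matrix has value zero. Define
\[
g(v_0,\dots,v_d):=\frac1{(d+1)!}\sum_{J\subset\{0,\dots,d\}}(-1)^{d+1-|J|}f\bigl((v_a)_{a\in J}\bigr).
\]
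This function is continuous and symmetric. It is \(1/(d+1)!\) times the coefficient of \(t_0\cdots t_d\) in \(f(t_0v_0,\dots,t_dv_d)\), so it belongs to \(\mathcal G\). Since equal rows can be merged without changing \(f\), equation \eqref{eq:kernel} is the polarization formula for \(P\) at \(t=\one\).
\end{proof}

The kernel is positively homogeneous in each row. Consequently
\begin{equation}\label{eq:chain}
D_X(v)=(d+1)\sum_{i_1,\dots,i_d}g(v,x_{i_1},\dots,x_{i_d}),\qquad
\frac{\partial P}{\partial t_i}(t)=D_{(t_1x_1,\dots,t_nx_n)}(x_i).
\end{equation}
In particular, \(D_X(v)\) is continuous in the entries of \(X\).

\subsection{Jumps across walls}

Fix \(g\in\mathcal G\). For \(S\ne\emptyset\), call the set \(\{\Delta_{I,S}=0\}\) the \emph{wall} \((I,S)\), and call \(S\) its \emph{type}. A point of a wall is \emph{regular} if no other rank minor vanishes there. At such a point, the rows \(I\) are orthogonal to a nonzero vector \(u\) supported in \(\{0\}\cup S\), unique up to scale. Its entries \(u_k\), \(k\in S\), are proportional to smaller rank minors and hence nonzero.

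The wall is smooth at a regular point, and the two adjacent polynomials agree on it. Since a determinant is irreducible, their difference is divisible by \(\Delta_{I,S}\). Thus, locally,
\[
g=\text{polynomial}+|\Delta_{I,S}|\,Q.
\]
Comparison of degrees shows that \(Q\) is a combination of permutation monomials of the complementary submatrix, and is a constant if \(S=[d]\). We call the polynomial \(Q\) the \emph{jump}. It is locally constant on the set of regular points.

\begin{lemma}[Jumps of maximal type]\label{lem:jumps}
Suppose that all jumps of \(g\) whose type strictly contains \(S\) vanish. Then each jump of type \(S\) is a multiple of the permanent of the complementary submatrix. The multiple depends only on the pair \(\pm\tau\), where \(\tau\) is the sign of \(u\).
\end{lemma}

\begin{proof}
\step{(i) The relation around a loop.}
We use the compatibility condition familiar from multivariate splines \cite{billera}. Let \(X^*\) be a point of the wall \((I,S)\) at which \(\nabla\Delta_{I,S}\ne0\), and let \(Q',Q''\) be the jumps at two nearby regular points. Take a small loop that crosses this wall only at those two points. Distinct walls meet in codimension at least two, so the loop may cross the other walls only at regular points, transversally. The changes of polynomial around the loop sum to zero. Hence
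\begin{equation}\label{eq:loop}
\sum_{(I',S')}\Delta_{I',S'}\,Q_{I',S'}=0,\qquad Q_{I,S}=Q'-Q''.
\end{equation}
The sum is over the walls through \(X^*\), and each \(Q_{I',S'}\) is a signed sum of jumps across the wall \((I',S')\).

Every monomial of the term \((I',S')\) matches the rows \(I'\) with the columns \(\{0\}\cup S'\). This gives two rules.
\begin{itemize}
\item[(R1)] If a row \(b\) belongs to \(I'\) in only one term of \eqref{eq:loop}, that term vanishes. To see this, differentiate the identity with respect to the entry \(x_{b0}\).
\item[(R2)] Distinct terms with the same \(I'\), or with the same \(S'\), have no monomial in common.
\end{itemize}

\step{(ii) Moving one row.}
Consider two regular points of the wall \((I,S)\) that have the same \(u\) and differ only in row \(a\). We claim that their jumps agree. List the other \(d\) rows together with \(e_1,\dots,e_d\). Up to sign, \(\Delta_{I',S'}\) is the determinant of the rows \(I'\) and the vectors \(e_l\), \(l\in[d]\setminus S'\). The walls involving row \(a\) therefore correspond to the \(d\)-element subsets \(C\) of the list.

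Suppose first that \(a\in I\). Any \(d+1\) listed vectors are then independent. So each \(C\) spans a hyperplane containing no other listed vector, and \(u^\perp\) is one of these hyperplanes. Move row \(a\) through the positive vectors of \(u^\perp\). We can choose a path that meets the other hyperplanes at finitely many points, at each of which all hyperplanes through the point contain a common subspace of codimension two. At such a point, a vector belonging to two of the corresponding sets \(C\) lies in that subspace, and so belongs to all of them. Rule (R1) removes each term having a row that is not common to all. The remaining terms have the same \(I'\), so they vanish by (R2). Thus \(Q'=Q''\).

Suppose next that \(a\notin I\), so that \(d\ge2\). Exactly one \((d+1)\)-element subset of the list is dependent, namely the set \(C_0\) consisting of the rows \(I\) and the \(e_l\) with \(l\in[d]\setminus S\). Each \(C\) has an extension other than \(C_0\), and so spans a hyperplane. Two distinct sets span the same hyperplane only if both lie in \(C_0\), and that hyperplane is \(u^\perp\). Move row \(a\) so as to cross one hyperplane at a time. At a hyperplane other than \(u^\perp\), relation \eqref{eq:loop} has two terms, and (R1) with \(b=a\) gives \(Q'=Q''\). At \(u^\perp\), each additional wall has type \(S\) or a type \(S\cup\{l\}\) with \(l\notin S\). Those of the second kind have no jump, by hypothesis. Rule (R2) again gives \(Q'=Q''\).

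\step{(iii) Moving all rows and the normal.}
Let \(u\) be the vector at some regular point. The positive matrices whose rows in \(I\) are orthogonal to \(u\) form a product of convex sets. Every other rank minor is a nonzero polynomial on this product, so its regular points are open and dense. After a small perturbation, any two of them are linked by a chain of regular points in which one row changes at a time. By (ii), the jump depends only on \(u\).

The operations \(X_k\mapsto sX_k+tX_0\), with \(s>0\) and \(t\ge0\), multiply rank minors by positive numbers and can be performed continuously. They do not change the jump. Given two regular points with the same sign \(\tau\), scaling makes \(u_k=\tau_k\) at both for all \(k\in S\). Adding a multiple of \(X_0\) to a column in \(S\), at one of the two points, then makes the values \(u_0\) agree. So the jump depends only on \(I\) and \(\pm\tau\).

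Finally, symmetry of \(g\) in the rows outside \(I\) makes the jump symmetric, hence a multiple of the permanent. Symmetry in all rows makes the multiple independent of \(I\).
\end{proof}

\begin{proposition}[A basis of the affine functions]\label{prop:basis}
Every \(f\in\mathcal F\) is uniquely a constant plus \(f_c\), with \(c_{-\sigma}=c_\sigma\).
\end{proposition}

\begin{proof}
Take the nonempty sets \(S\) in order of decreasing size. By Lemma~\ref{lem:jumps}, once the jumps of the earlier types vanish, \(2^{|S|-1}\) linear conditions make those of type \(S\) vanish. If all jumps vanish, \(g\) is a single symmetric polynomial, hence a multiple of the permanent. Therefore
\[
\dim\mathcal F\le\dim\mathcal G\le1+\sum_{S\ne\emptyset}2^{|S|-1}=1+\frac{3^d-1}2.
\]
Lemmas~\ref{lem:chords} and~\ref{lem:variation} supply this many independent members of \(\mathcal F\): the constant \(1\), and one \(H_\sigma\) for each pair \(\pm\sigma\ne0\).
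\end{proof}

\subsection{Pooling and the admissible coefficients}

\begin{proposition}[The conditions on the coefficients]\label{prop:cone}
The ordering represented by \(f_c\) satisfies Axiom~\ref{ax:pool} if and only if (a) and (b) hold. Under (a), \(Z(X')\subset Z(X)\) implies \(f_c(X')\le f_c(X)\).
\end{proposition}

\begin{proof}
\step{(i) Necessity.}
Let \(X\) be a generic society. Pooling gives
\(f_c(X\sqcup t(v+v'))\le f_c(X\sqcup tv\sqcup tv')\), since the two matrices have the same column sums. By \eqref{eq:chain}, \(D_X\) is subadditive and homogeneous, hence convex. The coefficients in \eqref{eq:kinks} are therefore nonnegative, and Lemma~\ref{lem:locate} gives (a). If (b) fails for good \(k\), then \(f_c\) does not depend on column \(k\). It is then unchanged by pooling twins that differ only in that good, contrary to strictness.

\step{(ii) Monotonicity.}
Assume (a) and \(Z(X')\subset Z(X)\). For a society \(Y\), put
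\[
R(Y):=\sum_iD_Y(x_i)-\sum_iD_Y(x_i').
\]
If \(Y\) is generic, then
\begin{equation}\label{eq:R}
R(Y)=\sum_u\mu_Y(u)\bigl(h_X(u)-h_{X'}(u)\bigr)\ge0,
\end{equation}
because the terms \(u=\pm e_j\) vanish and all other terms are nonnegative. By splitting and continuity, \(R(Y)\ge0\) for all \(Y\). By \eqref{eq:chain}, the derivative of \(f_c\) along \(Y(t)=(1-t)X'\sqcup tX\) is \(R(Y(t))\). Hence \(f_c(X')\le f_c(X)\), strictly if \(R(X')>0\).

\step{(iii) Strictness.}
Assume also (b). Let a generic \(X'\) be obtained by pooling rows \(v,v'\) with \(v_k/v_0\ne v'_k/v'_0\). By (b), some nonzero weight \(w_\tau\) has \(k\in\supp\tau\). Choose such a support \(T\) minimal. For \(l\in T\setminus\{k\}\), the weights with support \(T\setminus\{l\}\) vanish. By \eqref{eq:weights}, a weight with support \(T\) is unchanged when \(\tau_l\) is reversed, and remains nonzero when all signs are reversed. So all weights with support \(T\) are nonzero. Being nonnegative and affine in each variable, they are positive on the open cube.

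The row \(v+v'\) and any \(|T|\) other rows of \(X'\) form a basis in the coordinates \(\{0\}\cup T\). In this basis, \(v\) has a nonzero coefficient on one of the other rows. Deleting that row determines a normal \(u\) whose sign has support \(T\), with \(u\cdot v=-u\cdot v'\ne0\). The face \(F_u\) contains a segment with the positive direction \(v+v'\), so it meets the open cube. The term of \(u\) in \eqref{eq:R} at \(Y=X'\) is therefore \(\mu_{X'}(u)|u\cdot v|>0\).
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
If the axioms hold, Propositions~\ref{prop:common} and~\ref{prop:basis} give a representative \(f_c\), with \(c\) unique up to a positive factor. Proposition~\ref{prop:cone} gives (a) and (b). Conversely, \(f_c\in\mathcal F\) by Lemma~\ref{lem:chords}, which gives all axioms except pooling. Pooling follows from Proposition~\ref{prop:cone}.
\end{proof}

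\subsection{The three subfamilies}

\begin{proof}[Proof of Theorem~\ref{thm:families}]
Let \(f=f_c\) represent the ordering. Each \(V_S\) belongs to \(\mathcal F\), so it has weights by Proposition~\ref{prop:basis}. Differentiating its defining sum gives a linear function plus \(\sum m_u|u\cdot v|\), over the pairs of normals whose sign has support \(S\). By \eqref{eq:kinks} and Lemma~\ref{lem:locate}, the weights of \(V_S\) are
\begin{equation}\label{eq:VS}
w_\tau=1\quad\text{if }\supp\tau=S,\qquad w_\tau=0\quad\text{otherwise}.
\end{equation}
The last two assertions of the theorem now follow from Theorem~\ref{thm:main}.

\step{(i) Correlation aversion.}
Apply the property to two small rows added to a generic society \(X\). It follows that \(D_X(v)\) is supermodular in \((v_1,\dots,v_d)\). Suppose that a normal has \(u_ku_l<0\) for two goods \(k,l\). Take a positive \(v\in u^\perp\) on no other hyperplane of \eqref{eq:kinks}, and small \(s,t>0\) with \(su_k+tu_l=0\). Supermodularity at \(v+se_k\) and \(v+te_l\) gives \(2s|u_k|\mu_X(u)\le0\). By (a), \(\mu_X(u)=0\).

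Thus \(w_\tau=0\) whenever \(\tau\) contains both signs. Every \(\sigma\succeq\tau\) then also contains both signs, so downward induction gives \(c_\tau=0\). Condition (a), with \(\tau=\one_S\) and \(\omega_k=-1\) for \(k\notin S\), now reads \(c_{\one_S}\ge0\).

Conversely, \((u\cdot v)_+\) is supermodular in the goods when \(u_1,\dots,u_d\ge0\). Passing to the minimum and maximum of two rows therefore enlarges each \(B_{\one_S}\), by \eqref{eq:wulff}.

\step{(ii) Reflection invariance.}
Let \(L_k\) be the linear map replacing \(v_k\) by \(2v_0-v_k\). It preserves the absolute values of the rank minors, so each \(V_S\) is invariant.

Suppose that \(f\) is invariant, and let \(S\) be a maximal support of a nonzero weight. Then \(w_\tau=c_\tau\) for all \(\tau\) with support \(S\). Fix such a \(\tau\) and \(k\in S\). Choose a generic society \(X\) with a normal of sign \(\tau\), as in Lemma~\ref{lem:locate}. Shrinking it toward equality as in Lemma~\ref{lem:test}, we may assume that \(L_kX\) is positive.

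Let \(K\) be the open cone of positive \(v\) with \(L_kv\) positive. For small \(v,v'\in K\), let \(Y\) have either the rows \(v,v',\one-v-v'\) or the rows \(v+v',\one-v-v'\). Differentiate the invariance of \(f((1-t)X\sqcup tY)\) at \(t=0\) in both cases, and subtract. The result is that \(D_X-D_{L_kX}\circ L_k\) is additive on \(K\), hence linear. The cone contains the rows of \(X\), so we may compare the terms of \eqref{eq:kinks}. Since \(m_u|u\cdot v|\) is an absolute rank minor, we obtain \(c_\tau=c_{\tau'}\), where \(\tau'\) reverses the \(k\)th sign.

All weights with support \(S\) thus equal one constant \(a_S\). Subtract \(a_SV_S\) and repeat. By \eqref{eq:VS}, the process ends with \(f=\text{constant}+\sum a_SV_S\). The \(a_S\) are the weights of \(f\), so they are nonnegative.

\step{(iii) Strong independence.}
The function \(V_{[d]}\) is affine on the larger class of segments, which proves sufficiency. For necessity, the proof of Lemma~\ref{lem:scales} applies to the larger class. By uniqueness of the scale, \(f\) is affine on these segments too. It is therefore a single multilinear form on each component of the set where the minors \(\Delta_{I,[d]}\) are nonzero.

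For generic \(X\), it follows that \(D_X\) is locally linear away from the hyperplanes spanned by \(d\) rows. Their normals have signs of full support. By \eqref{eq:kinks} and Lemma~\ref{lem:locate}, all weights with smaller support vanish. By \eqref{eq:weights}, the remaining weights equal one constant, which is positive by (a) and (b). Comparison with \eqref{eq:VS} completes the proof.
\end{proof}

\subsection{Passage to general distributions}

The Hausdorff closure \(\overline{\mathcal Z}\) contains the Lorenz zonoid of every distribution on \(\mathbb R^d_+\) with finite positive means, as one sees by approximation in \(L^1\) with positive simple functions. By Lemma~\ref{lem:aleks}, the volumes \(H_\sigma\) are continuous on \(\overline{\mathcal Z}\).

\begin{proposition}[Representation on larger domains]\label{prop:extend}
Let \(\mathcal Z\subset\mathcal D\subset\overline{\mathcal Z}\). Let \(\succsim\) be a complete preorder on \(\mathcal D\) with closed graph, whose restriction to \(\mathcal Z\) satisfies Axioms~\ref{ax:pool}--\ref{ax:dual}. Then the function \(f=f_c\) of Theorem~\ref{thm:main} represents \(\succsim\) on all of \(\mathcal D\).
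\end{proposition}

\begin{proof}
If \(f(Z)<f(Z')\), choose \(W,W'\in\mathcal Z\) with \(f(Z)<f(W)<f(W')<f(Z')\). Density and closedness give \(Z\succsim W\succ W'\succsim Z'\).

For every \(Z\in\overline{\mathcal Z}\), the function \(t\mapsto f(tZ+(1-t)Z(E))\) is a nondecreasing polynomial on \([0,1]\). This follows from Lemma~\ref{lem:kernel}, Proposition~\ref{prop:cone}, and a limit. It is therefore strictly increasing when \(f(Z)>f(E)\).

If \(f(Z)=f(Z')>f(E)\), then \(Z\) is a limit of members of \(\mathcal Z\) with smaller value, so \(Z\succsim Z'\). Likewise, \(Z(E)\) is a limit of members of \(\mathcal Z\) with larger value. If \(f(Z)=f(Z')=f(E)\), this gives \(Z\succsim Z(E)\succsim Z'\). In both cases, exchanging \(Z\) and \(Z'\) gives indifference.
\end{proof}

\appendix
\section{Auxiliary facts on convex bodies}

The first fact is due to Aleksandrov; see \cite[Section~7.5]{schneider}.

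\begin{lemma}[Continuity and variation of Wulff shapes]\label{lem:aleks}
Let \(\Omega\) be a closed subset of the unit sphere that lies in no closed hemisphere. For \(h\in C(\Omega)\), put \(B(h)=\{z:u\cdot z\le h(u)\text{ for all }u\in\Omega\}\). If \(B(h)\) has nonempty interior, then \(\vol B(\cdot)\) is continuous at \(h\) in the uniform norm. The surface area measure \(S_{B(h)}\) is concentrated on \(\Omega\), and for \(q\in C(\Omega)\),
\[
\frac d{dt}\Big|_{t=0+}\vol B(h+tq)=\int_\Omega q\,dS_{B(h)}.
\]
\end{lemma}

For a polytope, the surface area measure assigns to each outer facet normal the area of that facet.

\begin{lemma}[Small faces in prescribed positions]\label{lem:locate}
Let \(\tau\ne0\) have support \(T\). There are generic societies with a normal of sign \(\tau\). Let \(w\) be a continuous function of \((z_k)_{k\in[d]\setminus T}\) whose mean over \(F_u\) is nonnegative for every such society and normal \(u\). Then \(w\ge0\) on the cube.
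\end{lemma}

\begin{proof}
Prescribe \(z_k\in(0,1)\) for \(k\in[d]\setminus T\). Put \(z_0=1/2\), and \(z_k=1/2+\tau_k/4\) for \(k\in T\). The vector \(u=(-\sum_k\tau_k,\tau)\) satisfies \(u\cdot\one=0\) and \(u\cdot z>0>u\cdot(\one-z)\).

Since \(\one\in u^\perp\), there are \(|T|\) positive rows in \(u^\perp\) that sum to \(\one\) and are independent in the coordinates \(\{0\}\cup T\). Multiply them by a small \(\delta>0\), and add \(d\) copies each of \((1-\delta)z/d\) and \((1-\delta)(\one-z)/d\). The face of this society's zonoid in direction \(u\) lies within \(\delta\) of \(z\) in every coordinate. A sufficiently small generic perturbation has a normal of sign \(\tau\), orthogonal to the perturbed \(|T|\) rows, whose face lies within \(2\delta\) of \(z\). Letting \(\delta\to0\) gives \(w(z)\ge0\). The boundary of the cube follows by continuity.
\end{proof}

\end{document}
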